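\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lsg}{\mathcal{L}_{\mathrm{sg}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tf}{\tilde f}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\title{Flow Map Learning without Diagonal Samples:\\ Uniqueness and Sharp Stability for SGFlow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGFlow learns a two-time flow map from scratch by following a nongradient update. Its known guarantee says that this update has the same stationary points as an ideal loss that uses the true velocity. The guarantee assumes that training draws equal times $t=u$ with positive probability, and it covers only updates that are exactly zero. We remove both restrictions. First, the true flow map is the only $C^1$ stationary point for a broad class of time distributions that need not put any mass on the diagonal, including the uniform and logit-normal ones. Second, for models with bounded first derivatives and a positive $C^1$ time density, an update of size $\varepsilon$ implies a mean squared error of $O(\min\{\varepsilon/p,\varepsilon^{2/3}\})$, where $p\ge0$ is the diagonal mass. It also implies a one-step Wasserstein error of $O(\varepsilon^{1/3})$. A Gaussian example shows that both rates are optimal for every $p$.
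\end{abstract}

\section{Introduction}

Flow models generate data by integrating a learned velocity \citep{lipman,albergo}. Consistency models and flow maps learn the integral itself, so that a few network calls suffice \citep{song,boffi24,boffi25,geng}. Their training rules usually contain stopgrads. The update is then not the gradient of the stated loss, and one has to prove that it vanishes only at the right function.

\citet{goldstein} introduced SGFlow and proved a result of this kind. Their Theorem~1 states that SGFlow and an ideal transport loss have the same stationary points, provided the distribution of training times has an atom on the diagonal $t=u$. On the diagonal the objective is ordinary flow matching, and their proof uses this term to identify the velocity. This leaves open whether the atom is needed, and what can be said when the update is small but not zero.

We show that SGFlow
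\begin{itemize}
\item Has the true flow map as its only stationary point without any diagonal mass (Theorem~\ref{thm:unique})
\item Has small error whenever its update is small, uniformly as the diagonal mass tends to zero (Theorem~\ref{thm:stable})
\item Attains these error bounds up to constants, which determines how much diagonal samples help in the worst case (Theorem~\ref{thm:sharp})
\end{itemize}

Later analyses \citep{shen,nath,wang} treat objectives in which every model derivative lies inside a stopgrad. Stationarity is then a pointwise first-order equation. SGFlow differentiates through the model derivatives, and its stationarity condition is a wave equation whose speed is the unknown velocity error. We analyze this equation directly. Table~\ref{tab:comp} and Section~\ref{sec:related} compare the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Objective} & \textbf{Diagonal mass} & \textbf{Guarantee}\\
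\midrule
\citet{shen} & Meanflow, improved Meanflow & not needed & unique stationary point\\
\citet{nath} & Meanflow, Lagrangian & not needed & functional convergence\\
\citet{wang} & Meanflow, fixed end time & not needed & finite-sample error\\
\midrule
\citet{goldstein} & SGFlow & needed & same stationary points as $\cL$\\
\textbf{This work} & SGFlow & not needed & uniqueness, sharp stability\\
\bottomrule
\end{tabular}
\caption{\textbf{Selected guarantees for stopgrad flow map objectives.} The results in the first three rows do not apply to SGFlow.}
\label{tab:comp}
\end{table}

\section{Background}

Let $X_t=\alpha_tX_0+\sigma_tX_1$ interpolate between noise $X_0\sim q_0$ and data $X_1\sim q_1$ in $\R^d$. Write $q_t$ for its law and $v(t,x)=\E[\dot X_t\mid X_t=x]$ for its velocity.

\begin{assumption}\label{ass}
The coefficients $\alpha,\sigma$ are $C^1$, both $X_0$ and $X_1$ have finite second moments, and $q_0$ has a continuous positive density $\rho$. The velocity is $C^1$ on $[0,1)\times\R^d$, and each of its trajectories exists on all of $[0,1)$. The resulting diffeomorphisms $\Phi_t$, with $\Phi_0=\mathrm{id}$, push $q_0$ to $q_t$.
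\end{assumption}

This holds for Gaussian noise, the linear interpolant, and any bounded data independent of the noise. The data need not have a density.

Put $\Delta=\{0\le t\le u<1\}$, and write $s=u-t$ throughout. A \emph{model} is a function $\tf\in C^1(\Delta\times\R^d;\R^d)$. It defines the map $f(t,u,x)=x+s\tf(t,u,x)$. The true flow map $f^*(t,u,\cdot)=\Phi_u\circ\Phi_t^{-1}$ comes from the model
\begin{equation}\label{eq:truth}
\tf^*(t,u,x)=\int_0^1v\big(t+rs,\,f^*(t,t+rs,x)\big)\,dr .
\end{equation}
With $Df=\partial_tf+(\partial_xf)v$, define the \emph{residual} and the \emph{velocity error} by
\[
R=Df,\qquad e(t,x)=\tf(t,t,x)-v(t,x).
\]
Then $Df^*=0$ and $R(t,t,x)=-e(t,x)$.

\paragraph{Background on SGFlow.}
Draw $(t,u)$ from a law $q$ on $\{0\le t\le u\le1\}$, independently of $(X_0,X_1)$. Evaluate derivatives at $(t,u,X_t)$. The ideal loss and the SGFlow objective are
\begin{align*}
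\cL[\tf]&=\E|R|^2,\\
\Lsg[\tf]&=\E\Big[\big|\partial_tf+(\partial_xf)\dot X_t\big|^2-\big|(\partial_xf)\big(\dot X_t-\mathrm{SG}[\tf(t,t,X_t)]\big)\big|^2\Big].
\end{align*}
The first variation in a direction $h$ is obtained by differentiating the integrand along $\tf+\epsilon h$, with the argument of $\mathrm{SG}$ held fixed. A model is \emph{stationary} if its first variation vanishes for all $h\in C^1_c(\Delta\times\R^d;\R^d)$. Such directions need not vanish at $t=0$ or at $t=u$.

Theorem~1 of \citet{goldstein} states that $\cL$ and $\Lsg$ have the same $C^1$ stationary points if $q$ has support over $t\le u$ and gives positive probability to $t=u$. Its proof deduces $e\equiv0$ from $\E[\,|e|^2\mid t=u]=0$. We therefore read the hypothesis as saying that the diagonal part of $q$ charges every time interval.

\section{Method}\label{sec:method}

We leave the objective unchanged and study its first variation. Write $\dot X_t=v+\xi$, where $\E[\xi\mid X_t]=0$, and put $g=sh$. Half the derivative of the integrand of $\Lsg$ is
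\[
\big(R+(\partial_xf)\xi\big)\cdot\big(Dg+(\partial_xg)\xi\big)-\big((\partial_xf)(\xi-e)\big)\cdot\big((\partial_xg)(\xi-e)\big).
\]
The terms quadratic in $\xi$ cancel, and the linear ones have mean zero. Hence
\begin{equation}\label{eq:var}
\tfrac12\delta\Lsg[\tf;h]=\E\Big[R\cdot Dg-\big((\partial_xf)e\big)\cdot\big((\partial_xg)e\big)\Big],
\qquad
\tfrac12\delta\cL[\tf;h]=\E[R\cdot Dg].
\end{equation}
The two variations agree in every direction once $e\equiv0$. The task is to show that stationarity forces this.

Disintegrate $q(dt,du)=m(du)\,\kappa_u(dt)$, so that $\kappa_u$ is the law of $t$ given $u$. Define the \emph{contact rate}
\[
\gamma(u)=\limsup_{\ell\downarrow0}\frac{\kappa_u([u-\ell,u])}{\ell}\in[0,\infty].
\]
If $\kappa_u$ has a continuous density, then $\gamma(u)$ is its value at $t=u$.

\begin{theorem}\label{thm:unique}
Let Assumption~\ref{ass} hold and let $\tf$ be a model. Suppose that one of the following holds.
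\begin{itemize}
\item[\textup{(C)}] For each $T<1$ there is $c>0$ such that $m(I\cap\{\gamma\ge c\})>0$ for every nonempty open interval $I\subset(0,T)$.
\item[\textup{(V)}] The law $q$ has a density $k$ that is positive almost everywhere on $\Delta$, and $\lim_{t\uparrow u}k(t,u)=0$ for almost every $u$. For each $T<1$, the Jacobians $\partial_xv$ and $\partial_x\tf$ are bounded for times up to $T$.
\end{itemize}
Then the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\tf$ is stationary for $\Lsg$;
\item[\textup{(ii)}] $\tf$ is stationary for $\cL$;
\item[\textup{(iii)}] $R=0$ on $(\Delta\cap\supp q)\times\R^d$.
\end{enumerate}
Each implies $e\equiv0$. If $q$ has full support, each is equivalent to $f=f^*$.
\end{theorem}

The proof is in Appendix~\ref{app:unique}. Under (C), the law $q$ needs no density and the model needs no growth bound. Since $e\equiv0$, the equivalence of (i) and (ii) persists for larger classes of directions.

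\paragraph{Time distributions.}
If the diagonal part of $q$ charges every interval, then $\gamma=\infty$ on a set of positive measure in every interval. So (C) contains the hypothesis of \citet{goldstein}. The theorem also covers the following laws, none of which has diagonal mass.
\begin{itemize}
\item The uniform law on $\Delta$ has $\gamma(u)=1/u$ and satisfies (C).
\item Sort two independent draws from a continuous positive density $\pi$ on $(0,1)$. Then $\gamma(u)=\pi(u)/\int_0^u\pi$. Condition (C) holds if $\pi$ is nondecreasing near $0$, as every logit-normal density is.
\item The density proportional to $(u-t)^\vartheta$ satisfies (C) for $-1<\vartheta\le0$. For $\vartheta>0$ it falls under (V).
\end{itemize}

\paragraph{Intuition.}
The first formula in \eqref{eq:var} pairs time derivatives with a plus sign and space derivatives with a minus sign. For fixed $u$ it is the weak form of a wave equation in $(t,x)$, with momentum $R$ and wave speed $|e|$. The model is free at $t=0$, so no momentum enters there. At $t=u$ the parameterization forces $R=-e$. Momentum balance then expresses $\gamma(u)e(u,\cdot)$ as the divergence of a stress that is \emph{quadratic} in the errors at \emph{earlier} times. A smooth error therefore has no first time at which it can appear. The divergence costs one derivative, and the proof recovers it by testing the balance against a truncation of $e$ itself.

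\section{When Does the Diagonal Help?}\label{sec:stable}

Diagonal samples are not needed to identify the flow map, but they may still reduce the error at a nearly stationary model. To measure this, we work on the closed triangle $0\le t\le u\le1$. Put $\br x=(1+|x|^2)^{1/2}$ and use the $C^1$ norm that allows linear growth,
\[
\|h\|=\sup_{t,u,x}\max\Big\{\frac{|h|}{\br x},\ \frac{|\partial_th|}{\br x},\ \frac{|\partial_uh|}{\br x},\ \op{\partial_xh}\Big\}.
\]
The size of the SGFlow update is the dual norm
\[
\varepsilon=\sup_{h\in C^1,\ \|h\|\le1}\big|\delta\Lsg[\tf;h]\big| .
\]
We consider a time-averaged squared error and a one-step error:
\[
\cE=\int_0^1\E|e(t,X_t)|^2dt+\iint_\Delta\E|R(t,u,X_t)|^2dt\,du,
\qquad
\cD=\big(\E|f(0,1,X_0)-f^*(0,1,X_0)|^2\big)^{1/2}.
\]
Integrating $R$ along trajectories, as in \citet{boffi24}, gives $\iint_\Delta\E|f-f^*|^2\le\cE$. Coupling through $X_0$ gives $W_2\big(f(0,1,\cdot)_\#q_0,\,q_1\big)\le\cD$.

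\begin{theorem}\label{thm:stable}
Let Assumption~\ref{ass} hold on $[0,1]$. Let $q$ be the sum of $p\ge0$ times the uniform law on the diagonal and a measure with a positive $C^1$ density $k$. Suppose that
\[
\|\tf\|,\quad\|\tf^*\|,\quad\E|X_0|^2,\quad k,\quad 1/k,\quad|\nabla k|
\]
are all at most $\Lambda$. Then there is a constant $C$, depending only on $\Lambda$, such that
\begin{equation}\label{eq:main}
p\,\cE+\cE^{3/2}+\cD^3\le C\varepsilon .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stable}. The model need not be close to the truth. Thus any sequence of models that is bounded in $\|\cdot\|$ and whose updates tend to zero converges to the true flow map in $\cE$ and $\cD$, whichever optimizer produced it.

By \eqref{eq:truth} and Gr\"onwall's inequality, $\|\tf^*\|$ is finite when $\partial_xv$ is bounded and $v,\partial_tv$ grow at most linearly in $x$. The bound on $\E|X_0|^2$ fixes the unit of length, and the dimension does not otherwise enter.

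\paragraph{Gaussian example.}
Let $X_0,X_1$ be independent standard Gaussians in $\R^3$, with $\alpha_t=\cos(\pi t/2)$ and $\sigma_t=\sin(\pi t/2)$. Then $X_t$ is standard Gaussian and independent of $\dot X_t$. So $v=0$ and $f^*(t,u,x)=x$. Even here, no term of \eqref{eq:main} can be improved.

\begin{theorem}\label{thm:sharp}
In this example, let $0\le p<1$ and $k\equiv2(1-p)$. There are universal constants $c,C>0$ such that for every $0<\eta\le1/8$:
\begin{enumerate}
\item[\textup{(a)}] Some smooth model with $\|\tf\|\le C$ has $\varepsilon\le C(p\eta^2+\eta^3)$, while each of the two terms of $\cE$ is at least $c\eta^2$.
\item[\textup{(b)}] Some smooth model with $\|\tf\|\le C$ has $\varepsilon\le C\eta^3$, while $W_2\big(f(0,1,\cdot)_\#q_0,\,q_1\big)\ge\eta/3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Together, the two theorems show that the worst-case errors at a small tolerance $\varepsilon$, for $p$ bounded away from $1$, are
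\[
\cE\asymp\min\{\varepsilon/p,\ \varepsilon^{2/3}\},\qquad W_2\asymp\varepsilon^{1/3}.
\]
Diagonal samples improve the order of the time-averaged error exactly when $p\gg\varepsilon^{1/3}$. They never improve the order of the worst-case one-step error.

\section{Related work}\label{sec:related}

\citet{goldstein} is the closest work. The objective, the cancellation of the conditional variance behind \eqref{eq:var}, and the plan of identifying the velocity first are theirs. They use directions that concentrate on the diagonal, where the atom supplies a nonzero limit. Without the atom that limit is zero. Our perturbations of $f$ instead stay constant along each trajectory back to $t=0$.

\citet{shen} characterize the stationary points of regressions onto a stopgrad target. They prove uniqueness for Meanflow and improved Meanflow without requiring diagonal mass; see also \citet{sabour} for Meanflow. They also treat ``slim'' versions of the self-distillation losses of \citet{boffi25}, combined with a flow matching term. Both \citet{shen} and \citet{nath} prove convergence of functional update flows for objectives of this regression type. In that template the model appears once outside the stopgrad and is not differentiated there. SGFlow is not of this form.

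\citet{boffi24,boffi25} bound the Wasserstein error by the value of a population loss. \citet{wang} bound it by a variational-inequality gap, for Meanflow with spline features and a fixed end time. Theirs is the closest result to Theorem~\ref{thm:stable} that we know. It tests the Meanflow update against the model error and uses an energy identity along trajectories, which they credit to \citet{nath}. We use the same test direction in one step. For SGFlow it leaves a term of order $\E|e|^2$ with no sign, and controlling that term is the main part of our proof.

Measuring a residual against Lipschitz test functions and then interpolating with a derivative bound is a known technique for scalar conservation laws \citep{nessyahu}. Our estimates are in the same spirit, though they use no result from that theory.

\section{Discussion and Limitations}

\paragraph{Remaining time distributions}
Some condition on $q$ near the diagonal is necessary. In the Gaussian example, let $q$ be uniform on $\{s\ge1/2\}$. Take a model that vanishes for $s\ge1/4$ and equals a constant vector $w\ne0$ on the diagonal. It is stationary for $\cL$. By \eqref{eq:var}, $\delta\Lsg[\tf;h]=-2\E[s\,w\cdot(\partial_xh)w]$, which is not identically zero. We do not settle whether full support alone is sufficient. For example, a contact rate that is positive but tends to zero as $u\downarrow0$ satisfies neither (C) nor (V).

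\paragraph{Optimization}
Like the theorem they extend, our results concern population updates in function space. They do not show that training drives $\varepsilon$ to zero. A finite network can also have a small parameter update while $\varepsilon$ is large.

\paragraph{Smoothness}
The rates are optimal for models and directions bounded in $C^1$, which is the regularity used by \citet{goldstein}. Other norms may give other exponents.

\begin{thebibliography}{99}
\bibitem[Albergo et~al.(2023)]{albergo} M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797, 2023.
\bibitem[Boffi et~al.(2024)]{boffi24} N.~M. Boffi, M.~S. Albergo, and E.~Vanden-Eijnden. Flow map matching. arXiv:2406.07507, 2024.
\bibitem[Boffi et~al.(2025)]{boffi25} N.~M. Boffi, M.~S. Albergo, and E.~Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825, 2025.
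\bibitem[Geng et~al.(2025)]{geng} Z.~Geng, M.~Deng, X.~Bai, J.~Z. Kolter, and K.~He. Mean flows for one-step generative modeling. arXiv:2505.13447, 2025.
\bibitem[Goldstein et~al.(2026)]{goldstein} M.~Goldstein, A.~Uppal, R.~Singhal, A.~Puli, and R.~Ranganath. Flow map learning via nongradient vector flow. arXiv:2607.26398, 2026.
\bibitem[Lipman et~al.(2023)]{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Nath et~al.(2026)]{nath} I.~Nath, T.~Stanic, A.~J. Bose, G.~Gidel, and Q.~Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674, 2026.
\bibitem[Nessyahu and Tadmor(1992)]{nessyahu} H.~Nessyahu and E.~Tadmor. The convergence rate of approximate solutions for nonlinear scalar conservation laws. \emph{SIAM J. Numer. Anal.}, 29, 1992.
\bibitem[Sabour et~al.(2025)]{sabour} A.~Sabour, S.~Fidler, and K.~Kreis. Align your flow: Scaling continuous-time flow map distillation. arXiv:2506.14603, 2025.
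\bibitem[Shen et~al.(2026)]{shen} M.~W. Shen, M.~Goldstein, Z.~Wang, A.~Puli, and R.~Ranganath. How I learned to stop worrying and love StopGrads: Stationarity, convergence, and a case study on flow map learning. arXiv:2609.16222, 2026.
\bibitem[Song et~al.(2023)]{song} Y.~Song, P.~Dhariwal, M.~Chen, and I.~Sutskever. Consistency models. \emph{ICML}, 2023.
\bibitem[Wang et~al.(2026)]{wang} X.~Wang, Y.~Wang, and L.~Zhu. An end-to-end error analysis of MeanFlow for one-step generative modeling. arXiv:2612.42909, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Stationary Points}\label{app:unique}

\subsection{First Variation along Trajectories}

For a function $F(t,u,x)$, write $\hat F(t,u,z)=F(t,u,\Phi_t(z))$. Let $Z\sim q_0$. Then $\widehat{DF}=\partial_t\hat F$ and $\E F(t,u,X_t)=\E\hat F(t,u,Z)$. This change of variables and its inverse preserve $C^1$ regularity and compact support. So we may specify a direction $h$ through $\hat h$, or through $\hat g=s\hat h$.

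Put $a_t(z)=e(t,\Phi_t(z))$, so that $\hat R(t,t,z)=-a_t(z)$. For a matrix $A$, define the stress
\[
S[A]=\big(\widehat{\partial_xf}\,a_t\big)\cdot\big(A\,(\partial_z\Phi_t)^{-1}a_t\big).
\]
It is a function of $(t,u,z)$, it is linear in $A$, and
\begin{equation}\label{eq:S}
|S[A]|\le\op{\widehat{\partial_xf}}\,\op{(\partial_z\Phi_t)^{-1}}\,|a_t|^2\,\op A .
\end{equation}
In these coordinates \eqref{eq:var} reads
\begin{equation}\label{eq:U}
U[h]:=\tfrac12\delta\Lsg[\tf;h]=\int\E\big[\hat R\cdot\partial_t\hat g-S[\partial_z\hat g]\big]\,q(dt,du).
\end{equation}

Fix a smooth function $\chi$ on $[0,\infty)$ with
\[
\chi(y)=y\ \text{ on }[0,1],\qquad0\le\chi'\le1,\qquad\chi'=0\ \text{ on }[2,\infty).
\]
Then $\min(y,1)\le\chi(y)\le\min(y,2)$. The function $\theta(y)=\chi(y)/y$, with $\theta(0)=1$, is smooth. Each of $\theta$, $\theta'$ and $y\theta'$ is bounded.

\subsection{Lemma: a Lipschitz function cannot concentrate at an endpoint}

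We use the next lemma twice, once in space and once in time.

\begin{lemma}\label{lem:layer}
Let $0<\tau\le\varrho$ and $j\ge1$. Let $A:[0,\varrho]\to[0,\tau]$ be $1$-Lipschitz. Let $W\ge0$ be continuous on $[0,\varrho]$, with $\max_{[0,\tau]}W\le\Gamma\min_{[0,\tau]}W$ for some $\Gamma\ge1$. Then
\[
\int_0^\varrho A(r)^jW(r)\,dr\le(j+1)2^j\,\Gamma\int_0^\varrho\min(A(r),r)^jW(r)\,dr .
\]
\end{lemma}

\begin{proof}
The function $A(r)-r$ is continuous and nonincreasing. It is nonnegative at $0$ and nonpositive at $\tau$, so $A(r_0)=r_0$ for some $r_0\in[0,\tau]$. On $[r_0,\varrho]$ the two integrands agree. On $[0,r_0]$ we have $r\le A(r)\le2r_0$. Therefore
\[
\int_0^{r_0}A^jW\,dr\le2^jr_0^{j+1}\max_{[0,\tau]}W\le(j+1)2^j\,\Gamma\int_0^{r_0}r^jW\,dr.\qedhere
\]
\end{proof}

\subsection{Lemma: the velocity error vanishes at a stationary point of SGFlow}

\begin{lemma}\label{lem:vel}
Under the hypotheses of Theorem~\ref{thm:unique}, if $\tf$ is stationary for $\Lsg$, then $e\equiv0$.
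\end{lemma}

\begin{proof}
\textbf{Momentum balance.}
Let $\beta\in C_c^1([0,1))$, $\varphi\in C^1_c(\R^d;\R^d)$ and $\ell>0$. Take $\hat h=\beta(u)\theta(s/\ell)\varphi(z)$, so that $\hat g=\beta(u)\,\ell\chi(s/\ell)\,\varphi(z)$. Since $U[h]=0$ for every $\beta$, for $m$-almost every $u<1$ we have
\begin{equation}\label{eq:slice}
\int\chi'(s/\ell)\,\E[\hat R\cdot\varphi]\,\kappa_u(dt)=-\ell\int\chi(s/\ell)\,\E S[\partial_z\varphi]\,\kappa_u(dt).
\end{equation}
Apply this to all rational $\ell$ and, for each centered ball of integer radius, to a countable $C^1$-dense set of functions $\varphi$ supported in that ball. Both sides are continuous in $\ell$ and $\varphi$. So there is one set $G\subset[0,1)$, with $m([0,1)\setminus G)=0$, on which \eqref{eq:slice} holds for all $\ell$ and $\varphi$.

\textbf{Case (C), step 1: the initial time.}
By (C), the set $G$ contains a sequence $u\downarrow0$. Take $\ell=1$, so that $\chi'(s)=1$ and $\chi(s)=s\le u$. Along the sequence, the right side of \eqref{eq:slice} tends to $0$. By continuity of $\hat R$, the left side tends to $-\E[a_0\cdot\varphi]$. Since $\varphi$ is arbitrary and $\rho>0$, we get $a_0\equiv0$.

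\textbf{Case (C), step 2: a weak bound at later times.}
Fix $T<1$ and a closed centered ball $B$ of radius $\varrho\ge2$. Constants $C$ may depend on $T$, $B$, $q$, the flow and the model, but not on $u$, $\ell$ or $\varphi$. Define the continuous functions
\[
M(t)=\int_B|a_t|^2\rho\,dz,\qquad\bar M(u)=\max_{t\le u}M(t),\qquad\lambda(u)=\max_B\max\{|a_u|,\op{\partial_za_u}\}.
\]
Let $c$ be as in (C), and take $u\in G\cap(0,T)$ with $\gamma(u)\ge c$. Such $u$ are dense in $[0,T]$.

Let $\varphi$ be supported in $B$. By \eqref{eq:S}, the right side of \eqref{eq:slice} is at most $C\ell\Lip(\varphi)\bar M(u)$ in absolute value. On the left side, $\chi'(s/\ell)$ is nonnegative, equals $1$ for $s\le\ell$, and vanishes for $s\ge2\ell$. Moreover $\E[\hat R\cdot\varphi]\to-\E[a_u\cdot\varphi]$ as $t\to u$. So as $\ell\downarrow0$, the absolute value of the left side is at least
\[
\big(|\E[a_u\cdot\varphi]|-o(1)\big)\,\kappa_u([u-\ell,u]).
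\]
Divide by $\ell$, and let $\ell\downarrow0$ along a sequence with $\kappa_u([u-\ell,u])\ge c\ell/2$. This gives
\begin{equation}\label{eq:weak}
|\E[a_u\cdot\varphi]|\le C\Lip(\varphi)\,\bar M(u).
\end{equation}
The bound extends to every Lipschitz $\varphi$ that vanishes outside $B$. To see this, apply it to mollifications of $\varphi(z/r)$ with $r<1$, and let $r\uparrow1$.

\textbf{Case (C), step 3: testing against the truncated error.}
Suppose also that $0<\lambda\le1$, where $\lambda=\lambda(u)$. For $z\in B$, let $\varphi(z)$ be the projection of $a_u(z)$ onto the closed centered ball of radius $\lambda(\varrho-|z|)$. Set $\varphi=0$ outside $B$. Projection onto a centered ball is $1$-Lipschitz in the point and in the radius, and $\varphi=0$ on $\partial B$. Hence $\Lip(\varphi)\le2\lambda$. On $B$ we have
\[
a_u\cdot\varphi\ge\min\big(|a_u|,\ \lambda(\varrho-|z|)\big)^2 .
\]
For each unit vector $n$, apply Lemma~\ref{lem:layer} with $j=2$, $\tau=1$ and
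\[
A(r)=|a_u((\varrho-r)n)|/\lambda,\qquad W(r)=\rho((\varrho-r)n)\,(\varrho-r)^{d-1}.
\]
One value of $\Gamma$ works for all $n$, because $\rho$ is continuous and positive and $\varrho\ge2$. Integrating over $n$ gives $M(u)\le C\,\E[a_u\cdot\varphi]$. With \eqref{eq:weak} we obtain
\begin{equation}\label{eq:close}
M(u)\le C_*\,\lambda(u)\,\bar M(u)
\end{equation}
for a constant $C_*$. This is trivial when $\lambda(u)=0$. By density and continuity, it holds for every $u\in[0,T]$ with $\lambda(u)<1$.

\textbf{Case (C), step 4: continuation.}
Let $u_0$ be the largest $u\in[0,T]$ with $\bar M(u)=0$, which exists by step~1. Then $a_{u_0}=0$ on $B$, so $\lambda(u_0)=0$. Suppose $u_0<T$. Choose $u_1\in(u_0,T)$ such that $\lambda<1$ and $C_*\lambda\le1/2$ on $[u_0,u_1]$. Then \eqref{eq:close} gives $\bar M(u_1)\le\bar M(u_1)/2$. So $\bar M(u_1)=0$, a contradiction. Hence $u_0=T$. Since $T$ and $B$ were arbitrary, $e\equiv0$.

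\textbf{Case (V).}
Here $m$ is equivalent to Lebesgue measure, and $\kappa_u$ has density proportional to $k(\cdot,u)$. Fix $T<1$. For almost every $u<T$ we have $\kappa_u([u-2\ell,u])=o(\ell)$. Divide \eqref{eq:slice} by $\ell$ and let $\ell\downarrow0$. The left side tends to $0$, and $\chi(s/\ell)\to\chi(2)>0$ for $s>0$. Thus
\[
\int_0^uk(t,u)\,\E S[\partial_z\varphi]\,dt=0\qquad\text{for all }\varphi\in C_c^1 .
\]
Take $\varphi(z)=\Phi_u(z)\chi'(|z|/n)$ with $n\to\infty$. The Jacobian bounds in (V) imply that $\Phi_u$ and $a_t$ grow at most linearly, and that $\partial_z\Phi_t$ and its inverse are bounded. So $\partial_z\varphi$ is bounded uniformly in $n$, and $|S[\partial_z\varphi]|\le C(1+|z|^2)$. Also $\partial_z\Phi_u(\partial_z\Phi_t)^{-1}=\widehat{\partial_xf^*}$. Dominated convergence gives
\begin{equation}\label{eq:V}
\int_0^uk(t,u)\,\E\big[((\partial_xf)e)\cdot((\partial_xf^*)e)\big]\,dt=0 .
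\end{equation}
There is $\tau>0$ such that $\partial_xf$ and $\partial_xf^*$ are both within $1/4$ of the identity in operator norm whenever $s\le\tau$ and $u\le T$. At such times the inner product in \eqref{eq:V} is at least $\frac7{16}|e|^2$.

Suppose that $e=0$ for $t<u_0$, which is vacuous for $u_0=0$. Apply \eqref{eq:V} for almost every $u<\min(u_0+\tau,T)$. Since $k>0$ almost everywhere and $e$ is continuous, $e=0$ for $t<\min(u_0+\tau,T)$. Finitely many repetitions reach $T$, which was arbitrary.
\end{proof}

\subsection{Theorem 1}

\begin{proof}
\textbf{(i) implies (ii).}
Lemma~\ref{lem:vel} gives $e\equiv0$, so the two variations in \eqref{eq:var} agree.

\textbf{(ii) implies (iii).}
Let $N(t,u,z)=(\tf-\tf^*)(t,u,\Phi_t(z))$. Since $Df^*=0$, we have $\hat R=\partial_t(sN)$. Take $\hat h=\beta(u)\psi(z)N$ with nonnegative $\beta\in C_c^1([0,1))$ and $\psi\in C^1_c(\R^d)$. Then $\int\beta\,\E[\psi|\hat R|^2]\,dq=0$. Continuity of $\hat R$ and positivity of $\rho$ give (iii).

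\textbf{(iii) implies (i).}
We first check that $\supp q$ contains the diagonal. Under (V) this is clear. Under (C), for $m$-almost every $u$ the measure $\kappa_u$ is carried by the closed set $\{t:(t,u)\in\supp q\}$. If also $\gamma(u)>0$, this set contains $u$. Such $u$ are dense, and $\supp q$ is closed, which proves the claim. Now (iii) gives $e(t,\cdot)=-R(t,t,\cdot)=0$ for all $t<1$. So both terms of $\delta\Lsg$ in \eqref{eq:var} vanish.

\textbf{Full support.}
In this case (iii) says that $\hat f(t,u,z)$ does not depend on $t$. Its value at $t=u$ is $\Phi_u(z)$. So (iii) is equivalent to $f=f^*$.
\end{proof}

\section{Proofs for Approximate Stationary Points}\label{app:stable}

\subsection{Basic Bounds}

Assume the hypotheses of Theorem~\ref{thm:stable}. Until Appendix~\ref{app:sharp}, the constants $C,C_0,C_1,C_2$ depend only on $\Lambda$.

Since $v(t,x)=\tf^*(t,t,x)$, we have $|v|\le\Lambda\br x$ and $\op{\partial_xv}\le\Lambda$. By Gr\"onwall's inequality, $C^{-1}\br z\le\br{\Phi_t(z)}\le C\br z$, and both $\partial_z\Phi_t$ and its inverse have operator norm at most $C$. The chain rule then gives $C^{-1}\|h\|\le\|\hat h\|\le C\|h\|$.

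Let $N$ be as in the proof of Theorem~\ref{thm:unique}, and choose $C_0\ge1$ with $\|N\|\le C_0$. We have $a_u=N(u,u,\cdot)$ and $\hat R=-N+s\,\partial_tN$. Together with \eqref{eq:S}, this gives
\begin{equation}\label{eq:basic}
|\hat R(t,u,z)+a_u(z)|\le2C_0s\br z,\qquad|S[A]|\le C|a_t|^2\op A .
\end{equation}
On the diagonal, $\partial_t\hat g=-\hat h$ and $\partial_z\hat g=0$. So \eqref{eq:U} and the definition of $\varepsilon$ yield
\begin{equation}\label{eq:test}
p\,\E\int_0^1a_u\cdot\hat h(u,u,Z)\,du+\E\iint_\Delta k\,\big(\hat R\cdot\partial_t\hat g-S[\partial_z\hat g]\big)\,dt\,du=U[h]\le C\varepsilon\|\hat h\| .
\end{equation}
Every integrand here is bounded by $C\|\hat h\|\br Z^2$. This justifies the dominated convergence steps below, and it shows that $\varepsilon\le C$.

\subsection{Lemma: a small update forces a small velocity error}

\begin{lemma}\label{lem:cubic}
Let $V=\E\int_0^1|a_u|^2du$ and $Q=\E\int_0^1|a_u|^3\br Z^{-1}du$. Then $pV+Q\le C\varepsilon$.
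\end{lemma}

\begin{proof}
\textbf{The direction.}
We use a layer along the diagonal whose width is proportional to the local velocity error. Let $K\ge1$, to be fixed below, and let $0<\nu\le1$. Set
\[
c=\frac1{8C_0K},\qquad\beta(u)=\exp(-Ku),\qquad\ell(u,z)=c\Big(\nu^2+\frac{|a_u(z)|^2}{\br z^2}\Big)^{1/2},
\]
and take
\[
\hat h=\beta\,a_u\,\theta(s/\ell),\qquad\hat g=\beta\,a_u\,\ell\chi(s/\ell).
\]
The parameter $\nu$ only serves to make $\hat h$ continuously differentiable. Until $K$ is fixed, no constant $C$ depends on $K$ or $\nu$.

From the definition of $\ell$ and $\|N\|\le C_0$,
\begin{equation}\label{eq:ell}
|a_u|\le\frac{\ell\br z}c,\qquad|\partial_u\ell|\le2C_0c,\qquad|\partial_z\ell|\le\frac{2C_0c}{\br z},\qquad|a_u|\,|\partial_z\ell|\le2C_0\ell .
\end{equation}
The $t$ and $u$ derivatives of $\theta(s/\ell)$ are at most $C/\ell$. Its $z$ derivative is at most $C|\partial_z\ell|/\ell$. So \eqref{eq:ell} gives $\|\hat h\|\le CK$.

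\textbf{The three terms.}
The diagonal term in \eqref{eq:test} equals $p\,\E\int\beta|a_u|^2du$.

For the residual term, $\partial_t\hat g=-\beta\chi'(s/\ell)\,a_u$, which vanishes for $s\ge2\ell$. By \eqref{eq:basic},
\begin{equation}\label{eq:gain}
\hat R\cdot\partial_t\hat g\ge\beta\,\chi'(s/\ell)\big(|a_u|^2-4C_0\ell\br z|a_u|\big).
\end{equation}

For the stress term, put $y=s/\ell$. Then
\[
\partial_z\hat g=\beta\Big(\ell\chi(y)\,\partial_za_u+\big(\chi(y)-y\chi'(y)\big)\,a_u\otimes\partial_z\ell\Big).
\]
Here $\ell\chi(y)\le2\min(s,\ell)$. The factor $\chi-y\chi'$ vanishes for $y\le1$ and is at most $2$ in absolute value. By \eqref{eq:ell} and $s\le u$, we get $\op{\partial_z\hat g}\le6C_0\beta\min(u,\ell)$. Therefore
\begin{equation}\label{eq:loss}
|S[\partial_z\hat g]|\le C\beta(u)\,|a_t|^2\min(u,\ell).
\end{equation}

Now let $\nu\downarrow0$. Then $\ell$ tends to $\ell_u:=c|a_u|/\br z$. Put $\mu_u=\min(u,\ell_u)$. Since $4C_0c\le1/2$, the limit of the right side of \eqref{eq:gain} is at least $\frac12\beta\chi'(s/\ell_u)|a_u|^2$, read as $0$ where $a_u=0$. Also $\int_0^u\chi'(s/\ell_u)\,dt\ge\mu_u$ and
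\[
|a_u|^2=\br z^2\ell_u^2/c^2\ge\br z^2\mu_u^2/c^2 .
\]
Insert these bounds and \eqref{eq:loss} into \eqref{eq:test}, and use $1/\Lambda\le k\le\Lambda$. We obtain
\begin{equation}\label{eq:J}
p\,\E\int_0^1\beta|a_u|^2du+\frac1{\Lambda c^2}\,\E\big[\br Z^2J(Z)\big]\le CK\varepsilon,
\end{equation}
where
\[
J=\frac12\int_0^1\beta\mu_u^3\,du-C_1\iint_\Delta\beta(u)\,\ell_t^2\,\mu_u\,dt\,du .
\]

\textbf{Absorbing the stress.}
By Young's inequality, $C_1\ell_t^2\mu_u\le\frac14\mu_u^3+C_2\ell_t^3$. Also $\int_t^1\beta(u)\,du\le\beta(t)/K$. Hence
\[
J\ge\frac14\int_0^1\beta\mu_u^3\,du-\frac{C_2}K\int_0^1\beta\ell_u^3\,du .
\]
For each $z$, the function $u\mapsto\ell_u$ is $1$-Lipschitz and at most $1/K$. Apply Lemma~\ref{lem:layer} with $j=3$, $\varrho=1$, $\tau=1/K$, $W=\beta$ and $\Gamma=3$. It gives $\int\beta\ell_u^3\,du\le96\int\beta\mu_u^3\,du$.

The constant $C_2$ does not depend on $K$, so we may fix $K=\max(1,768\,C_2)$. Then
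\[
J\ge\Big(\frac1{384}-\frac1{768}\Big)\int_0^1\beta\ell_u^3\,du=\frac{c^3}{768\,\br z^3}\int_0^1\beta|a_u|^3du .
\]
Now $K$ and $c$ depend only on $\Lambda$, and $\beta\ge\exp(-K)$. So \eqref{eq:J} proves the lemma.
\end{proof}

\subsection{Theorem 2}

\begin{proof}
\textbf{The time-averaged error.}
H\"older's inequality gives $V\le Q^{2/3}(\E\br Z^2)^{1/3}$. By Lemma~\ref{lem:cubic},
\[
pV+V^{3/2}\le C\varepsilon .
\]
Next take $\hat h=N$ in \eqref{eq:test}. The diagonal term is $pV\ge0$, and $\partial_t\hat g=\hat R$. By \eqref{eq:basic}, the stress term is at most $CV$ in absolute value. Therefore $\E\iint_\Delta|\hat R|^2\le C(\varepsilon+V)$, and so $\cE\le C(\varepsilon+V)$. Since $p\le1$ and $\varepsilon\le C$, we conclude that $p\,\cE+\cE^{3/2}\le C\varepsilon$.

\textbf{The one-step error.}
Let $b(z)=N(0,1,z)=f(0,1,z)-f^*(0,1,z)$, so that $\cD^2=\E|b|^2$. This time the layer lies along $u=1$. With $c=1/(8C_0)$ and $0<\nu\le1$, set
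\[
\ell(z)=c\Big(\nu^2+\frac{|b(z)|^2}{\br z^2}\Big)^{1/2},\qquad
\psi(u,z)=\chi'\Big(\frac{1-u}{\ell(z)}\Big),\qquad
\hat h=b\,\psi\int_0^1\frac{dr}{k(t+rs,u)} .
\]
As in \eqref{eq:ell}, we have $|b|\le\ell\br z/c$ and $|b|\,|\partial_z\ell|\le2C_0\ell$. The last factor of $\hat h$ and its first derivatives are at most $C$. Hence $\|\hat h\|\le C$, uniformly in $\nu$.

We have $\hat g=b\psi\int_t^udr/k(r,u)$, so $k\,\partial_t\hat g=-b\psi$. Also $\int_0^u\hat R\,dt=-uN(0,u,z)$ and $|uN(0,u,z)-b|\le2C_0(1-u)\br z$. Since $\psi=0$ for $1-u\ge2\ell$, the residual term satisfies
\[
\int_0^uk\,\hat R\cdot\partial_t\hat g\,dt=\psi\,uN(0,u,z)\cdot b\ge\psi\big(|b|^2-4C_0\ell\br z|b|\big).
\]
The integrand of the diagonal term is bounded in absolute value by
\[
p\Lambda\psi\,|a_u|\,|b|\le\tfrac14\psi|b|^2+\Lambda^2p\,|a_u|^2 .
\]
For each $z$, the stress term is supported where $1-u\le2\ell$. By \eqref{eq:basic}, its integral over $\Delta$ is at most $C\ell\int_0^1|a_t|^2dt$ in absolute value.

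Let $\nu\downarrow0$. In the limit $\ell=c|b|/\br z\le1/8$. The lower bound for the residual term becomes $\frac12\psi|b|^2$, and $\int_0^1\psi\,du\ge\ell$. So \eqref{eq:test} gives
\[
\frac c4\,\E\frac{|b|^3}{\br Z}\le C\varepsilon+CpV+C\,\E\int_0^1\frac{|b|\,|a_t|^2}{\br Z}\,dt .
\]
By Young's inequality, the last term is at most $\frac c8\E[|b|^3/\br Z]+CQ$. Lemma~\ref{lem:cubic} now yields $\E[|b|^3/\br Z]\le C\varepsilon$. H\"older's inequality, as above, gives $\cD^3\le C\varepsilon$.
\end{proof}

\subsection{Gaussian example: Theorem 3}\label{app:sharp}

Here $\Phi_t=\mathrm{id}$, $D=\partial_t$, and $\rho$ is the standard Gaussian density. All constants are universal. Fix any direction with $\|h\|\le1$, and put $g=sh$.

\begin{proof}[Proof of (a)]
We choose a velocity error made of thin vortices and solve the corresponding wave equation exactly. We then correct the diagonal value in a thin layer.

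\textbf{The vortices.}
Choose a maximal $3\eta$-separated set of unit vectors. It has at least $c\eta^{-2}$ elements. To each of its vectors $n$ attach the cylinder
\[
\{x:\ 1<x\cdot n<2,\ |y|<\eta\},\qquad y=x-(x\cdot n)n .
\]
Points of this cylinder satisfy $|x/|x|-n|\le\eta$, so the cylinders are disjoint. They all lie in $\{|x|\le3\}$.

Fix $\omega_0\in C_c^\infty((0,1)\times(1,2))$ with values in $[0,1]$, equal to $1$ on some open rectangle. On each cylinder put
\[
\omega(x)=\omega_0(|y|/\eta,\ x\cdot n),\qquad e(x)=\omega(x)\;n\times y ,
\]
and set both to zero elsewhere. Then $|e|\le\eta$ and $\op{\partial_xe}\le C$. On a set of Gaussian measure at least $c$, we have $\omega=1$ and $|y|\ge c\eta$.

The field $e$ is divergence free. Its trajectories are circles around the axis $n$, on which $|y|$, $x\cdot n$, $\omega$ and $\rho$ are constant. So the derivative $\partial_e=e\cdot\nabla$ is antisymmetric in $L^2(\rho)$, and $\partial_e^2y=-\omega^2y$.

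\textbf{The wave.}
On each cylinder define
\[
F(t,u,x)=(x\cdot n)n+\frac{\cos(\omega t)}{\cos(\omega u)}\,y ,
\]
and put $F=x$ elsewhere. The denominator is at least $\cos1>0$. Direct differentiation gives
\[
\partial_t^2F=\partial_e^2F,\qquad\partial_tF(0,u,x)=0,\qquad F(u,u,x)=x .
\]
Since $g(u,u,x)=0$, integrating by parts in $t$ and along $e$ yields
\begin{equation}\label{eq:wave}
\int_0^u\E\big[\partial_tF\cdot\partial_tg-\partial_eF\cdot\partial_eg\big]\,dt=0\qquad\text{for every }u .
\end{equation}
Write $F=x+s\tilde F$. Then $\tilde F$ is $y$ times a smooth function of $(t,u,\omega)$ that vanishes at $\omega=0$. So $\tilde F$ and its time derivatives are $O(\eta)$. Since $|y|\,|\nabla\omega|\le C$, its Jacobian is $O(1)$.

\textbf{The model.}
Let $w(u,x)=e(x)-\tilde F(u,u,x)$, and define
\[
\tf=\tilde F+\chi'(s/\eta)\,w .
\]
Then $\|\tf\|\le C$ and $\tf(t,t,x)=e(x)$, so $e$ is the velocity error of this model. Also $f=F+P$, where $P=s\chi'(s/\eta)w$ is supported in $\{s\le2\eta\}$.

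The velocity term of $\cE$ is $\E|e|^2\ge c\eta^2$. Where $\omega=1$, $t\ge1/4$ and $s>1/4$, we have $|R|=|y|\sin t/\cos u\ge c|y|$. So the residual term of $\cE$ is also at least $c\eta^2$.

\textbf{The update.}
The diagonal contribution to $U[h]$ is $p\int_0^1\E[e\cdot h(t,t,Z)]\,dt$. Within each cylinder, the reflection $y\mapsto-y$ preserves the Gaussian measure, reverses $e$, and moves points by at most $2\eta$. Since $h$ is $1$-Lipschitz in $x$, this contribution is $O(p\eta^2)$.

By \eqref{eq:wave}, the off-diagonal contribution is
\[
2(1-p)\iint_\Delta\E\big[\partial_tP\cdot\partial_tg-\partial_eP\cdot\partial_eg\big]\,dt\,du .
\]
The integrand is supported in $\{s\le2\eta,\ |x|\le3\}$. There we have
\[
|\partial_tP|\le C\eta,\qquad|\partial_eP|+|\partial_eg|\le C\eta^2,\qquad\partial_tg=-h(u,u,x)+O(\eta).
\]
The strip $\{s\le2\eta\}$ has area at most $2\eta$. So up to $O(\eta^3)$, the double integral equals
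\[
-\iint_\Delta\E[\partial_tP\cdot h(u,u,Z)]\,dt\,du=\int_0^1\E[P(0,u,Z)\cdot h(u,u,Z)]\,du .
\]
This is $O(\eta^3)$ too, because $P(0,u,\cdot)$ is $O(\eta^2)$ and vanishes for $u\ge2\eta$. Hence $\varepsilon\le C(p\eta^2+\eta^3)$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix a unit vector $n$, put $\zeta(t)=\chi'(4t)$, and define
\[
f(t,u,x)=x+\frac\eta2\cos\Big(\frac{x\cdot n}\eta\Big)\,\chi'\Big(\frac{1-u}\eta\Big)\,\zeta(t)\,n .
\]
The perturbation is supported where $t\le1/2$ and $u\ge3/4$. So $\tf=(f-x)/s$ extends smoothly by zero to the diagonal, with $\|\tf\|\le C$ and $e=0$.

The residual $R=\partial_tf$ vanishes at $t=0$ and at $t=u$. Integrating by parts in $t$ gives
\[
U[h]=-(1-p)\,\eta\iint_\Delta\chi'\Big(\frac{1-u}\eta\Big)\,\zeta''(t)\,\E\Big[\cos\Big(\frac{Z\cdot n}\eta\Big)\,g\cdot n\Big]\,dt\,du .
\]
One integration by parts in the direction $n$ bounds the absolute value of the expectation by $\eta\int|n\cdot\nabla(\rho\,g\cdot n)|\,dx\le C\eta$. The variable $u$ ranges over an interval of length at most $2\eta$. Hence $\varepsilon\le C\eta^3$.

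Finally, $f(0,1,\cdot)$ acts on the coordinate $r=x\cdot n$ by the increasing map $r\mapsto r+\frac\eta2\cos(r/\eta)$. Increasing maps are optimal for $W_2$ on the line, and projection onto a coordinate does not increase $W_2$. Therefore
\[
W_2^2\big(f(0,1,\cdot)_\#q_0,\,q_1\big)\ge\frac{\eta^2}4\,\E\cos^2\Big(\frac{Z\cdot n}\eta\Big)=\frac{\eta^2}8\big(1+\exp(-2/\eta^2)\big)\ge\frac{\eta^2}9.\qedhere
\]
\end{proof}

\end{document}
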